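\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\B{\mathbb{B}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\title{The KC' criterion overfits ARMA and GARCH processes infinitely often}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The data-driven criterion KC' of Bardet, Kare and Kengne, like Kashyap's criterion KC, adds the log-determinant of the observed Hessian to BIC. Its theory requires identifiable candidates, a condition violated by the ARMA and GARCH families to which it is applied. We study the determinant in that case. For an ARMA$(p^*,q^*)$ process, it lowers the extra penalty of the order $(p^*+i,q^*+j)$ from $(i+j)\log n$ to $\max(i,j)\log n+O_P(1)$, in agreement with the marginal quasi-likelihood. The probability of overfitting therefore tends to zero. Nevertheless, with probability one, KC and KC' prefer the order $(p^*+1,q^*+1)$ to the true order for infinitely many $n$. The same holds for GARCH$(2,2)$ against a true GARCH$(1,1)$. Unlike BIC, these criteria are thus not strongly consistent. Finally, bounding the eigenvalues of the normalized Hessian below by $n^{-\beta}$ restores strong consistency for ARMA orders if and only if $\beta<2$.
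\end{abstract}

\section{Introduction}
A Laplace approximation of the posterior probability of a model contains a $\log n$ term, which gives BIC, and the log-determinant of a Hessian matrix, which BIC discards. Kashyap \cite{Kas} kept the determinant. Bardet, Kare and Kengne \cite{BKK} also kept the constants and obtained a criterion, KC', for the affine causal processes
\begin{equation}\label{AC}
X_t=f_\theta^t+(H_\theta^t)^{1/2}\,\xi_t,
\end{equation}
where $f^t_\theta$ and $H^t_\theta$ are functions of $X_{t-1},X_{t-2},\ldots$ They show that KC' is weakly consistent and efficient when the candidates are identifiable.

Their simulations, where KC' generally does better than BIC, use all ARMA and GARCH orders up to $(6,6)$. As their Remark 1 points out, overfitted ARMA models are not identifiable: both polynomials can be multiplied by a common factor. The risk is then minimal on a whole \emph{ridge}, and its Hessian is singular. This does not harm BIC, which is strongly consistent for ARMA orders \cite{Han}. But the term that KC' adds to BIC now tends to $-\infty$, and it does so for models that should be rejected. Is KC' still consistent?

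The answer depends on the mode of convergence.
\begin{enumerate}
\item In probability, the determinant removes exactly one $\log n$ for each dimension of the ARMA ridge. The remaining penalty suffices to prevent overfitting (Theorem \ref{weak}).
\item Almost surely, it removes a second $\log n$ for infinitely many $n$. Hence KC and KC' are not strongly consistent, whatever the true ARMA orders, nor for a GARCH$(1,1)$ process (Theorems \ref{rec} and \ref{strong}). This is the main result.
\item A floor $n^{-\beta}$ on the eigenvalues repairs the ARMA criterion exactly when $\beta<2$ (Theorem \ref{floor}).
\end{enumerate}
The intuition for the second point is as follows. With non-vanishing probability, the estimator lies near an end of the ridge. There, $n^2$ times the determinant moves like a random walk with steps of order $\sqrt n$. It falls in $(0,1)$ with probability of order $1/n$, and the harmonic series diverges. This window is much narrower than one step, so an invariance principle alone cannot detect it. We use a local time argument.

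Strong consistency with deterministic penalties was extended to identifiable models \eqref{AC} by Kengne \cite{K1,K2}. Mendes \cite{Men} obtains weak consistency for non-identifiable regressions, again with deterministic penalties. Poskitt \cite{Pos} gave a consistent Bayesian criterion for ARMA orders. The consistency arguments for Hessian penalties in \cite{BKK,Ram} rely on a bounded log-determinant. Limits of the likelihood along a ridge are classical \cite{Han,Ver,DG,AC}, and we use the same rescaling. The reduced dimension in the marginal likelihood is the one predicted by singular learning theory \cite{Wat,DP,Rao}. Vanishing curvature is shown in \cite{Quad} to cause inconsistency in a different problem, likelihood maximization by adaptive quadrature. We know of no earlier study of the almost sure behavior of the determinant penalty on a ridge.

Section \ref{frame} describes the framework. Section \ref{hess} states a general recurrence theorem for the Hessian, and Section \ref{sel} gives the results on model selection. The assumptions are checked for ARMA and GARCH processes in Section \ref{exam}. The proofs are in Section \ref{proofs}.

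\section{Model selection framework}\label{frame}
\subsection{Quasi-likelihood and criteria}
We observe $X_1,\ldots,X_n$ from a causal stationary solution of \eqref{AC} with parameter $\theta^*$. Throughout, $(\xi_t)$ is i.i.d., with $\E\xi_0=0$, $\E\xi_0^2=1$, $\E\xi_0^{20}<\infty$, and with a density bounded away from zero on compact sets. Gaussian noise is an example. Set
\[
\gamma_t(\theta)=\frac{(X_t-f^t_\theta)^2}{H^t_\theta}+\log H^t_\theta,\qquad R(\theta)=\E\gamma_0(\theta),\qquad \ell(\theta)=R(\theta)-R(\theta^*).
\]
Let $\widehat\gamma_t$ be $\gamma_t$ computed with $X_s=0$ for $s\le0$. Then $\Gamma_n=\sum_{t=1}^n\widehat\gamma_t$ is $-2$ times the quasi-log-likelihood.

Each model $m$ of a finite family $\mathcal M$ has a compact parameter set $\Theta_m\subset\R^{|m|}$, and $\mathcal M$ contains the true model $m^*$. Let $\widehat\theta_m$ be a measurable minimizer of $\Gamma_n$ on $\Theta_m$, and put $\widehat F_n(m)=n^{-1}\nabla^2\Gamma_n(\widehat\theta_m)$. The selected model $\widehat m$ minimizes
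\begin{equation}\label{KC}
KC'(m)=\Gamma_n(\widehat\theta_m)+|m|\log n+\log|\det\widehat F_n(m)|+c_m .
\end{equation}
In \cite{BKK}, $c_m=2\log|m|-|m|\log(2\pi)$. Our results hold for arbitrary constants $c_m$, so they also cover KC, for which $c_m=0$. The absolute value settles the sign convention and the case of an indefinite Hessian.

A criterion is \emph{weakly consistent} if $\P(\widehat m=m^*)\to1$, and \emph{strongly consistent} if almost surely $\widehat m=m^*$ for all large $n$. Following \cite{BKK}, it is \emph{efficient} if
\[
\E\,\ell(\widehat\theta_{\widehat m})\le\min_{m\in\mathcal M}\E\,\ell(\widehat\theta_m)+o(1/n).
\]

\subsection{The ARMA setting}
Let $B$ be the backshift operator and fix $\rho\in(0,1)$. The model $m=(p,q)$ is $\phi(B)X_t=\sigma\psi(B)\xi_t$, with $\phi(0)=\psi(0)=1$, $\deg\phi\le p$ and $\deg\psi\le q$. Its $p+q+1$ parameters are $\sigma^2$ and the coefficients. In $\Theta_m$, the variance $\sigma^2$ lies in a fixed compact interval of $(0,\infty)$, and $\phi\psi$ has no zero in $|z|<1/\rho$.

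The true polynomials $\phi^*,\psi^*$ are coprime, have degrees $p^*,q^*\ge0$, and have no zero in $|z|\le1/\rho$. The true variance is interior to its interval. We write $m\supset m^*$ if $p\ge p^*$ and $q\ge q^*$. The other models are \emph{misspecified}.

\subsection{The GARCH setting}
The true process is a GARCH$(1,1)$: $X_t=\sigma_t\xi_t$ with $\sigma_t^2=\omega^*+aX_{t-1}^2+b\sigma_{t-1}^2$, where $a,b>0$ and $a+b<\rho<1$. The GARCH$(2,2)$ model has $f_\theta=0$ and
\[
H^t_\theta=\frac{\omega}{\mathcal B(1)}+\frac{\mathcal A(B)}{\mathcal B(B)}X_t^2,\qquad \mathcal A(z)=a_1z+a_2z^2,\qquad \mathcal B(z)=1-b_1z-b_2z^2 .
\]
Its constraints are $a_i,b_i\ge0$, $a_1+a_2+b_1+b_2\le\rho$ and $\omega\in[\underline\omega,\overline\omega]$, where $0<\underline\omega<\omega^*\le\overline\omega/2$. The set $\Theta_{m^*}$ is the section $a_2=b_2=0$.

\section{Asymptotic behavior of the Hessian along a ridge}\label{hess}
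\subsection{Notations and main assumptions}
Fix a model $m$ containing $\theta^*$, and write $\Theta=\Theta_m$ and $d=|m|$. The symbols $\E_t$ and $\P_t$ denote conditioning on $\mathcal F_t=\sigma(\xi_s,\,s\le t)$. The positive constants $c$ and $C$ may change from line to line.

\medskip
\noindent\textbf{Assumption B1}: {\it The risk $R$ is continuous and $\sup_\Theta|\Gamma_n/n-R|\to0$ a.s. In suitable affine coordinates $\theta=(u,v)\in\R^{d-k}\times\R^k$, the minimizers of $R$ form the ridge
\[
\Theta\cap\{u=0\}=\{0\}\times V .
\]
The contrasts are smooth on a set $U=[-\epsilon,\epsilon]^{d-k}\times V'$ that contains a neighborhood of the ridge in $\Theta$, where $V'$ is a finite union of closed cubes. For $v\in V'$, we have $(f_{(0,v)},H_{(0,v)})=(f_{\theta^*},H_{\theta^*})$, and $I(v)=\partial_u^2R(0,v)$ is positive definite.}

\medskip
The next assumption says that the process forgets its past geometrically fast. In it, $\|\cdot\|$ is the norm of $\mathcal C^{d+4}(U)$, and $\gamma^{(t)}_{t+i}$ is $\gamma_{t+i}$ with $(\xi_s)_{s\le t}$ replaced by an independent copy.

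\medskip
\noindent\textbf{Assumption B2}: {\it There exist $r<1$ and a stationary, adapted, integrable process $W_t\ge1$ such that, for $t\ge0$ and $i\ge1$:
\begin{itemize}
\item[(a)] $\E_t\|\gamma_{t+1}\|^{10}\le CW_t$ and $\E_tW_{t+i}\le C_0(1+r^iW_t)$;
\item[(b)] $\E_t\|\gamma_{t+i}-\gamma^{(t)}_{t+i}\|^{1/2}\le Cr^iW_t$ and $\E\|\widehat\gamma_i-\gamma_i\|^{1/2}\le Cr^i$;
\item[(c)] for all $\overline W$ and $y$, on $\{W_t\le\overline W\}$ the map $(\xi_{t+1},\ldots,\xi_{t+i})\mapsto\widehat\gamma_{t+i}$ is bounded and Lipschitz on $[-y,y]^i$, with constants depending only on $\overline W,y,i$.
\end{itemize}}

Under B1, the scores $s_t=\partial_u\gamma_t(0,\cdot)$ are martingale differences with values in $\mathcal C^2(V',\R^{d-k})$. For functions of $v$, $\|\cdot\|$ denotes the norm of this space. Let $Z$ be the centered Gaussian element of this space with the covariance of $s_0$; it exists by Lemma \ref{emp}.

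\medskip
\noindent\textbf{Assumption B3}: {\it We have $k=1$, $V'$ is an interval, $\max V=0$, and:
\begin{itemize}
\item[(a)] near $(0,0)$, $\Theta=\{v\le\chi(u)\}$ for a finite concave function $\chi$ with $\chi(0)=0$;
\item[(b)] $\Theta_{m^*}$ is the section of $\Theta$ by an affine subspace that meets the line $\{u=0\}$ only at $\theta^*=(0,v^*)$, and $v^*<0$;
\item[(c)] there is a nowhere vanishing $e\in\mathcal C^2(V',\R^{d-1})$ such that $he$ belongs to the support of $Z$ for every polynomial $h$.
\end{itemize}}

\subsection{Recurrence of nearly singular Hessians}
\begin{theo}\label{rec}
Under Assumptions B1--B3, there is a constant $c_0$ with the following property. Almost surely, for every $L>0$, there are infinitely many $n$ such that $\widehat F_n(m)$ is positive definite,
\begin{equation}\label{bad}
\det\widehat F_n(m)<c_0\,n^{-2}\qquad\text{and}\qquad\Gamma_n(\widehat\theta_{m^*})-\Gamma_n(\widehat\theta_m)>L .
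\end{equation}
\end{theo}

\section{Consistency and efficiency of the data-driven criteria}\label{sel}
We begin with the behavior in probability.

\begin{theo}\label{weak}
In the ARMA setting, let $m=(p,q)\supset m^*$ and $k=\min(p-p^*,q-q^*)$. Then $\log|\det\widehat F_n(m)|=-k\log n+O_P(1)$, and
\begin{equation}\label{half}
KC'(m)-KC'(m^*)=\max(p-p^*,q-q^*)\,\log n+O_P(1).
\end{equation}
Moreover, for any prior density $b_m$ that is bounded and bounded away from zero on $\Theta_m$,
\begin{equation}\label{evid}
KC'(m)=-2\log\int_{\Theta_m}e^{-\Gamma_n(\theta)/2}\,b_m(\theta)\,d\theta+O_P(1).
\end{equation}
\end{theo}

Thus KC' keeps its Bayesian meaning without identifiability, whereas BIC is off by $k\log n$. To exclude misspecified models, we use the analogue of the invertibility condition of \cite{BKK}, for those models only.

\begin{corollary}\label{cor}
In the ARMA setting, the probability that KC' selects a model $m\supset m^*$ other than $m^*$ tends to zero. Suppose also that, for each misspecified $m\in\mathcal M$, $\nabla^2R$ is invertible at the minimizers of $R$ on $\Theta_m$. Then KC' is weakly consistent and efficient.
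\end{corollary}

A deterministic penalty of the size \eqref{half} would be strongly consistent. The random penalty is not.

\begin{theo}\label{strong}
Let $m=(p^*+1,q^*+1)$ in the ARMA setting, or let $m$ be GARCH$(2,2)$ in the GARCH setting. Then
\[
\liminf_{n\to\infty}\ \big(KC'(m)-KC'(m^*)\big)=-\infty\qquad a.s.
\]
Hence neither KC nor KC' is strongly consistent on any family containing $m^*$ and $m$. This remains true if the models whose Hessian is not positive definite are discarded.
\end{theo}

\begin{remark}
With our parameter sets, the theorem covers the three processes simulated in \cite{BKK}. It concerns rare sample sizes, so it does not contradict the frequencies reported there.

At the sample sizes that we construct, $\widehat\theta_m$ lies on the boundary of $\Theta_m$. For GARCH, the active constraint is simply $b_1\ge0$. For ARMA, the shape of $\Theta_m$ matters little, because a line must leave any compact set: B3(a) holds for every compact convex set having $\theta^*$ in its interior. We make no claim about procedures that discard boundary estimates.
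\end{remark}

Regularizing the Hessian is a familiar device in Laplace approximations (see for instance \cite{Mac}). The next theorem says how much regularization is needed. Let $\lambda_i(m)$ be the eigenvalues of $\widehat F_n(m)$ and, for $\beta>0$, set
\[
KC_\beta(m)=\Gamma_n(\widehat\theta_m)+|m|\log n+\sum_{i=1}^{|m|}\log\max\big(|\lambda_i(m)|,n^{-\beta}\big)+c_m .
\]

\begin{theo}\label{floor}
In the ARMA setting, with no condition on the misspecified models:
\begin{enumerate}
\item if $\beta<2$, then $KC_\beta$ is strongly consistent and efficient;
\item if $\beta\ge2$ and $(p^*+1,q^*+1)\in\mathcal M$, then $KC_\beta$ almost surely selects a wrong model infinitely often;
\item if $\beta>1$, then $\P\big(KC_\beta(m)=KC'(m)\big)\to1$ for every $m\supset m^*$.
\end{enumerate}
\end{theo}

In particular, $KC_{3/2}$ is strongly consistent, is efficient, and satisfies \eqref{evid}.

\section{Examples: verification of the assumptions}\label{exam}
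\noindent\textbf{1/ ARMA processes.} Take any order $(p,q)$, and any finite union of closed boxes on which $\sigma^2>0$ and $\psi$ has no zero in $|z|\le1$. The residual $(\phi/\psi)(B)X_t$ and its truncated version are linear forms in $(\xi_{t-j})_{j\ge0}$. By Cauchy's estimates, their $j$th coefficients have $\mathcal C^{d+4}$ norm $O(r^j)$ for some $r<1$. These coefficients coincide for $j<t$. Since the contrast is quadratic in the residual, B2 holds on this union of boxes with
\[
W_t=1+\sum_{j\ge0}r^j\xi_{t-j}^{20}.
\]
In addition, $\sum_{t\ge1}\|\widehat\gamma_t-\gamma_t\|\in L^8$. The uniform convergence in B1 follows from Lemma \ref{emp}(i).

Now let $m\supset m^*$, $k=\min(p-p^*,q-q^*)$ and $\nu=p+q-k$. The polynomial $P=\phi\psi^*-\psi\phi^*$ is affine in $\theta$, with $P(0)=0$ and $\deg P\le\nu$. By coprimality, $P=0$ exactly when
\[
(\phi,\psi)=(\phi^*D,\psi^*D),\qquad D(0)=1,\quad\deg D\le k .
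\]
This set has dimension $k$, so $\theta\mapsto P$ has rank $\nu$. We take $u=(u_0,P)$ with $u_0=\sigma^2/\sigma^{*2}-1$, and complete it by affine coordinates $v$, which parametrize $D$ on $\{u=0\}$. Then $V$ corresponds to the polynomials $D$ with no zero in $|z|<1/\rho$.

Identify a power series with its sequence of coefficients in $\ell^2$. We have
\[
R(\theta)=\log\sigma^2+\frac{1+\|P/(\psi\phi^*)\|_2^2}{1+u_0}.
\]
With $D_0=\phi^*\psi^*$, $w=(w_0,P)$ and $g=P/(D_0D)$, differentiation gives
\begin{equation}\label{armascore}
w^\top s_t(v)=w_0(1-\xi_t^2)+2\xi_t\,g(B)\xi_t,\qquad w^\top I(v)w=w_0^2+2\|g\|_2^2 .
\end{equation}
So B1 holds for a small neighborhood $U$ of the ridge. The formula for $R$ also shows that $\min_{\Theta_m}\ell>0$ when $m$ is misspecified.

For $m=(p^*+1,q^*+1)$, write $D=1-\lambda z$ and choose $v=\lambda-\rho$ on the ridge. Then $V=[-2\rho,0]$ and $v^*=-\rho$. At $(0,0)$, the point $1/\rho$ is a simple zero of $\phi$ and of $\psi$, and their other zeros have larger modulus. Locally, $\Theta$ is thus defined by $\phi(1/\rho)\ge0$ and $\psi(1/\rho)\ge0$. Each inequality bounds $v$ above by a linear function of $u$. This gives B3(a) and B3(b).

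\medskip
\noindent\textbf{2/ GARCH processes.} Take $v=-b_1$ and $u=(u_0,P)$, where
\[
u_0=\omega(1-b)-\omega^*\mathcal B(1),\qquad P=(1-bz)\mathcal A-az\mathcal B .
\]
These are affine coordinates, and $\deg P\le\nu=3$. On $\{u=0\}$,
\[
\mathcal A=azD,\qquad\mathcal B=(1-bz)D,\qquad\omega=\omega^*D(1),\qquad D=1-\lambda z,\quad\lambda=-(b+v).
\]
Hence $V=[-b,0]$ and $v^*=-b$. At $(0,0)$, only the constraint $b_1\ge0$ is active. So B3(a) and B3(b) hold, with $\chi=0$ and $V'=[-b-\epsilon,0]$.

With $D_0=(1-bz)^2$, $w=(w_0,P)$ and $g=P/(D_0D)$,
\begin{equation}\label{garchscore}
w^\top s_t(v)=\frac{1-\xi_t^2}{\sigma_t^2}\Big(\frac{w_0}{D_0(1)D(1)}+g(B)X_t^2\Big),
\end{equation}
and $I(v)$ is proportional to the covariance matrix of $s_t(v)$. There is no nontrivial summable linear relation between $1,X_{t-1}^2,X_{t-2}^2,\ldots$, since it would make some $\xi_s^2$ measurable with respect to $\mathcal F_{s-1}$. Thus $I(v)$ is positive definite, and $R$ is minimal exactly on the ridge. As $\E X_0^2<\infty$ and the coefficients $\pi_j$ of $\mathcal A/\mathcal B$ decay geometrically, uniformly on $\Theta$, the uniform ergodic theorem completes B1.

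For B2, we use ratio bounds in the manner of \cite{BHK,FZ}. Fix $r_0\in(b,1)$ and $\kappa=1/100$. Choose $\underline r<b$ such that $\overline r=\underline r^{1-\kappa}r_0^\kappa>b$. We claim that on $U$, for small $\epsilon$,
\[
|\partial^\alpha\pi_j|\le C\overline r^{\,j}\quad(|\alpha|\le9)\qquad\text{and}\qquad\pi_j\ge c\,\underline r^j .
\]
The first bound is Cauchy's estimate. For the second, note that $\pi_2>\underline r\pi_1>0$ and $b_1+b_2/\underline r>\underline r$ on the ridge, hence on $U$. Now use $\pi_j=b_1\pi_{j-1}+b_2\pi_{j-2}$ for $j\ge3$. If $b_2\ge0$, the bound follows by induction. If $b_2<0$, induction gives $\pi_j\ge\underline r\pi_{j-1}$.

Put $W_t=1+\sum_{j\ge0}r_0^jX_{t-j}^2$. H\"older's inequality yields
\[
|\partial^\alpha H^t_{\theta'}|\le C\,H^t_\theta\,W_{t-1}^\kappa\qquad(\theta,\theta'\in U,\ |\alpha|\le9),
\]
and the same holds for the truncated variances. Each derivative of $\gamma_t$ of order $1$ to $9$ has the form $p_1X_t^2/H^t_\theta+p_2$, where $p_1,p_2$ are polynomials of degree at most $9$ in the ratios $\partial^\alpha H_\theta^t/H_\theta^t$. Consequently
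\[
\|\gamma_t\|\le C(1+\xi_t^2)W_{t-1}^{1/10}.
\]
Let a prime denote either the coupled or the truncated version. Since the variances are bounded below, we also get
\[
\|\gamma_t-\gamma'_t\|\le C(1+\xi_t^2)(W_{t-1}+W'_{t-1})\sum_{j\ge1}r_0^j\big|X_{t-j}^2-(X'_{t-j})^2\big| .
\]
The GARCH recursion and $\sigma_{t+1}^2\le CW_t$ give $\E_tX_{t+i}^2\le C(1+(a+b)^iW_t)$. For the coupling at time $t$, they give $\E_t|X_{t+i}^2-(X'_{t+i})^2|\le C(a+b)^iW_t$. Then B2(a) is immediate, and B2(b) follows from the Cauchy--Schwarz inequality. Finally, B2(c) holds because $X_{t+1}^2,\ldots,X_{t+i}^2$ are polynomials in the new innovations, with bounded coefficients on $\{W_t\le\overline W\}$.

\medskip
\noindent\textbf{3/ The support condition B3(c).} In both cases $D=1-\lambda z$, with $\lambda$ a nonconstant affine function of $v$. By \eqref{armascore} or \eqref{garchscore}, $s_0=\sum_{j\ge0}g_jY_j$, where the real random variables $Y_j$ satisfy no nontrivial summable linear relation. Here $\|g_j\|$ decays geometrically, and for $j\ge1$, $w^\top g_j(v)$ is the $j$th coefficient of $g$. A continuous linear functional that annihilates $s_0$ almost surely therefore annihilates every $g_j$.

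The support of a centered Gaussian measure on a separable Banach space is the intersection of the kernels of its functionals of variance zero \cite[Section 3.6]{Bog}. So the support of $Z$ contains the span of the $g_j$. For $i\ge0$, the coefficient of $z^{\nu+i}$ in $D_0g=P/(1-\lambda z)$ is $\lambda^i\,w^\top e(v)$, where
\[
e=(0,\lambda^{\nu-1},\ldots,\lambda,1)^\top .
\]
Thus each $\lambda^ie$ belongs to that span, and B3(c) holds.

\section{Proofs}\label{proofs}
\subsection{Preliminary results}
Set
\[
G_n=\frac{\Gamma_n-nR}{\sqrt n},\qquad K_n=\|G_n\|_{\mathcal C^4(U)},\qquad Z_n=\partial_uG_n(0,\cdot),\qquad S_n=\sum_{t=1}^ns_t .
\]
By B2(b), the variable $\Xi=\sum_{t\ge1}\|\widehat\gamma_t-\gamma_t\|^{1/2}$ is integrable. Moreover,
\begin{equation}\label{init}
\|\sqrt nZ_n-S_n\|\le C\Big(\sum_{t=1}^n\|\widehat\gamma_t-\gamma_t\|^{1/2}\Big)^2\le C\min(\Xi,\E_n\Xi)^2 .
\end{equation}

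\begin{lemma}\label{emp}
(i) If B2 holds on a finite union $U$ of closed boxes, then
\[
\max_{N\le n\le3N}K_n=O_P(1)\qquad\text{and}\qquad K_n=O\big((\log n)^{1/4}\big)\quad a.s.
\]
If also $\sum_t\|\widehat\gamma_t-\gamma_t\|\in L^8$, then $(K_n)$ is bounded in $L^8$.

(ii) Under B1 and B2, conditionally on any fixed event of positive probability, $(N^{-1/2}S_{\lfloor Nx\rfloor})_{0\le x\le3}$ converges in law to a Brownian motion $\B$ such that $\B_1$ has the law of $Z$.
\end{lemma}
\begin{proof}
We use Gordin's martingale approximation (see \cite[Chapter 5]{HH}) in the product of the Sobolev spaces $W^{d+4,2}$ of the boxes. This is a Hilbert space, and its norm dominates the $\mathcal C^4$ norm.

Interpolation between B2(a) and B2(b) shows that $\|\gamma_i-\gamma_i^{(0)}\|$ decays geometrically in $L^8$. Hence $\Upsilon_t=\sum_{i\ge1}(\E_t\gamma_{t+i}-R)$ converges in $L^8$, and
\[
\gamma_t-R=d_t+\Upsilon_{t-1}-\Upsilon_t ,
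\]
where the $d_t$ are stationary ergodic martingale differences in $L^8$. The $L^8$ norm of $\max_{t\le N}\|\Upsilon_t\|$ is $O(N^{1/8})$. With Burkholder's inequality, this gives
\[
\E\max_{n\le N}\Big\|\sum_{t=1}^n(\gamma_t-R)\Big\|_{\mathcal C^4}^8\le CN^4 .
\]
Truncation adds at most $\Xi^2$ to these norms. Part (i) follows, the almost sure bound by Markov's inequality and the Borel--Cantelli lemma along $N=2^j$.

The martingale invariance principle \cite[Chapter 4]{HH} applies to the finite-dimensional projections of $\sum d_t$. Doob's inequality makes the remaining coordinates uniformly negligible. Conditioning on an event of $\mathcal F_t$ preserves the martingale property after time $t$, and also the almost sure limits of the conditional covariances and Lindeberg sums. So the convergence holds under such a conditioning, and by approximation under conditioning on any event. Finally, the continuous linear map $G\mapsto\partial_uG(0,\cdot)$ sends $d_t$ to $s_t$.
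\end{proof}

Let $G\in\mathcal C^4(U)$ be constant on $\{u=0\}$, as $G_n$ is, and put $\zeta=\partial_uG(0,\cdot)$. Define
\begin{align*}
\Lambda_{n,G}(w,v)&=(nR+\sqrt nG)(w/\sqrt n,v)-(nR+\sqrt nG)(0,v)\\
&=\int_0^1\Big[(1-x)\,w^\top\partial_u^2R(xw/\sqrt n,v)\,w+w^\top\partial_uG(xw/\sqrt n,v)\Big]dx,\\
\Lambda_\zeta(w,v)&=\tfrac12w^\top I(v)w+w^\top\zeta(v).
\end{align*}
After decreasing $\epsilon$ if necessary, the integral formula gives
\begin{equation}\label{coer}
\Lambda_{n,G}(w,v)\ge c|w|^2-C\|G\|_{\mathcal C^4}|w|\qquad\text{for }(w/\sqrt n,v)\in U .
\end{equation}
On each set $\{|w|\le y\}\times V'$ and for large $n$, it also gives
\begin{equation}\label{approx}
\begin{gathered}
\sqrt n\,\|\Lambda_{n,G}-\Lambda_\zeta\|_{\mathcal C^2}+\|\Lambda_{n,G}\|_{\mathcal C^3}\le C_y(1+\|G\|_{\mathcal C^4}),\\
\|\Lambda_{n,G}-\Lambda_{n,G'}\|_{\mathcal C^2}\le C_y\|G-G'\|_{\mathcal C^4}.
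\end{gathered}
\end{equation}
Write $\widehat\theta_m=(\widehat w/\sqrt n,\widehat v)$. By B1, this point approaches the ridge almost surely, so it eventually lies in $U$. In the coordinates $(u,v)$,
\begin{equation}\label{scal}
\widehat F_n(m)=J_n\,\nabla^2\Lambda_{n,G_n}(\widehat w,\widehat v)\,J_n,\qquad J_n=\mathrm{diag}(\mathrm{Id}_{d-k},\,n^{-1/2}\mathrm{Id}_k).
\end{equation}
Returning to the original coordinates multiplies the determinant by a constant $c_0>0$.

\subsection{Proofs of Section \ref{hess}}
Assume B1--B3. For $\zeta\in\mathcal C^2(V',\R^{d-1})$, define
\[
\Pi_\zeta(v)=\min_w\Lambda_\zeta(w,v)=-\tfrac12\zeta(v)^\top I(v)^{-1}\zeta(v),\qquad w_\zeta=-I(0)^{-1}\zeta(0).
\]
The Schur complement formula gives
\[
Q(\zeta):=\det\nabla^2\Lambda_\zeta(w_\zeta,0)=\det I(0)\;\Pi_\zeta''(0).
\]
So $Q$ is a continuous quadratic form. We write $Q(\cdot,\cdot)$ for the associated symmetric bilinear form.

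Fix $L>0$, and take $v_1$ such that $v_1+v>0$ on $V'$. Set
\[
\zeta_0(v)=\Big(\frac{2L(v_1+v)}{e(v)^\top I(v)^{-1}e(v)}\Big)^{1/2}e(v).
\]
Then $\Pi_{\zeta_0}(v)=-L(v_1+v)$, so $Q(\zeta_0)=0$. By B3(c) and the density of polynomials in $\mathcal C^2$, both $\zeta_0$ and $v^2\zeta_0$ lie in the support of $Z$. For real $x$, we have $Q(\zeta_0+xv^2\zeta_0)=-4xLv_1\det I(0)$. Hence $Q(\zeta_0,v^2\zeta_0)\ne0$, and $Q(\zeta_0,Z)$ is a nondegenerate Gaussian variable. We can therefore fix $\delta_0>0$ such that
\begin{equation}\label{ball}
\|\zeta-\zeta_0\|\le3\delta_0\quad\Longrightarrow\quad\Pi_\zeta'\le-L/2\ \text{ on }V'\quad\text{and}\quad\E\,Q(\zeta,s_0)^2\ge c .
\end{equation}
Call $G$ \emph{$K$-admissible} if it is constant on $\{u=0\}$, if $\|G\|_{\mathcal C^4}\le K+1$, and if $\zeta=\partial_uG(0,\cdot)$ satisfies $\|\zeta-\zeta_0\|\le3\delta_0$.

\begin{lemma}\label{det}
For $n\ge n_0(K)$ and every $K$-admissible $G$, the function $nR+\sqrt nG$ has a unique minimizer $(w/\sqrt n,v)$ on $\Theta\cap U$. It satisfies $|(w,v)-(w_\zeta,0)|\le C_Kn^{-1/2}$. Moreover, $\Delta_n(G)=\det\nabla^2\Lambda_{n,G}(w,v)$ satisfies, for all $K$-admissible $G$ and $G'$,
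\[
|\Delta_n(G)-Q(\zeta)|\le C_Kn^{-1/2},\qquad|\Delta_n(G)-\Delta_n(G')|\le C_K\|G-G'\|_{\mathcal C^4}.
\]
\end{lemma}
\begin{proof}
All estimates are uniform over $K$-admissible $G$. Let $x=(w,v)$ correspond to a minimizer. By \eqref{coer}, $w=O(1)$. Compactness of $\Theta$ then gives $\mathrm{dist}(v,V)\to0$, so $v\le o(1)$. Comparing with the feasible point $(w_\zeta,\chi(w_\zeta/\sqrt n))$ and using \eqref{approx},
\[
\Pi_\zeta(v)-\Pi_\zeta(0)+c\,|w+I(v)^{-1}\zeta(v)|^2\le O(n^{-1/2}).
\]
With \eqref{ball}, this implies $x-(w_\zeta,0)\to0$. Consequently $\partial_v\Lambda_{n,G}(x)=\Pi'_\zeta(0)+o(1)<0$, and the constraint is active: $v=\chi(w/\sqrt n)$.

A concave function is locally Lipschitz, so $w\mapsto\chi(w/\sqrt n)$ has Lipschitz constant $O(n^{-1/2})$. Thus $v=O(n^{-1/2})$, and minimality along the boundary gives $\partial_w\Lambda_{n,G}(x)=O(n^{-1/2})$. By \eqref{approx}, $w-w_\zeta=O(n^{-1/2})$, and the first bound on $\Delta_n$ follows.

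Let $x'=(w',v')$ correspond to a minimizer for $G'$. We have $|v-v'|\le Cn^{-1/2}|w-w'|$, and $\partial_w^2\Lambda_{n,G}$ is uniformly positive definite. Therefore
\begin{align*}
c|x-x'|^2&\le\langle\nabla\Lambda_{n,G}(x)-\nabla\Lambda_{n,G}(x'),x-x'\rangle\\
&\le\langle\nabla\Lambda_{n,G'}(x')-\nabla\Lambda_{n,G}(x'),x-x'\rangle .
\end{align*}
The second inequality is the sum of the two optimality conditions on the segment $[x,x']$, which is feasible by B3(a). Hence $|x-x'|\le C_K\|G-G'\|_{\mathcal C^4}$. This gives uniqueness and, by \eqref{approx}, the last bound.
\end{proof}

Call $n\ge n_0(K)$ a \emph{$K$-hit} if $G_n$ is $K$-admissible and $0<\Delta_n(G_n)<1/n$.

\begin{lemma}\label{hits}
Almost surely, there is an integer $K$ for which there are infinitely many $K$-hits.
\end{lemma}
\begin{proof}
Let $\Omega_0$ be the complementary event, and suppose that $\P(\Omega_0)>0$. We show that $Q(S_n)$ can then spend little time near zero, and that this contradicts the invariance principle.

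\smallskip
\noindent\emph{Step 1: times at which the past is under control.} Put $\overline W=4C_0$. Work on $\{W_t\le\overline W\}$, and let $\zeta$ be $\mathcal F_t$-measurable with $\|\zeta-\zeta_0\|\le\delta_0$. By B2(a), $\E_t\|s_{t+i}\|^4\le C$ for all $i\ge1$. By B2(b) and interpolation, the conditional $L^2$ distance from $s_{t+i}$ to its coupled version tends uniformly to zero as $i\to\infty$. That version is independent of $\mathcal F_t$ and has the law of $s_0$. So \eqref{ball} gives $\E_tQ(\zeta,s_{t+i})^2\ge c$ for large $i$.

Hence there is $j_0$ such that, for $j\ge j_0$, the variable $\mu=Q(\zeta,S_{t+j}-S_t)$ satisfies $\E_t\mu=0$, $\E_t\mu^2\ge cj$ and $\E_t\mu^4\le Cj^2$. H\"older's inequality gives $\E_t\mu^+=\E_t\mu^-\ge c\sqrt j$. By the Paley--Zygmund inequality, there is $c_1>0$ such that, for both signs,
\begin{equation}\label{PZ}
\P_t\big(\pm Q(\zeta,S_{t+j}-S_t)\ge c_1\sqrt j\,\big)\ge c_1\qquad(j\ge j_0).
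\end{equation}

Increase $j_0$ so that $C_0r^{j_0}\le1/4$. Then $\E_tW_{t+j_0}\le W_t/2$ on $\{W_t>\overline W\}$. Given $N$, let $\tau_0<\tau_1<\cdots$ be the times $t\in\{N,N+j_0,N+2j_0,\ldots\}$ at which $W_t\le\overline W$. Iterating the last inequality gives
\[
\P(\tau_0>N+ij_0)\le C2^{-i},\qquad\E_{\tau_l}\big[W_{\tau_l+ij_0};\ \tau_{l+1}>\tau_l+ij_0\big]\le C2^{-i}.
\]
In particular, $\tau_0-N$ and $\max_{l\le N}(\tau_{l+1}-\tau_l)$ are $o_P(N)$. Also,
\[
\E_{\tau_l}\big[\|s_{\tau_l+i}\|^4;\ \tau_l+i\le\tau_{l+1}\big]\le C2^{-i/j_0}.
\]
By Minkowski's inequality, $\Sigma_l=S_{\tau_{l+1}}-S_{\tau_l}$ satisfies $\E_{\tau_l}\|\Sigma_l\|^4\le C$. It is a stopped martingale sum of at least $j_0$ terms. Thus, for $\mathcal F_{\tau_l}$-measurable $\zeta$ in the same ball,
\begin{equation}\label{mom}
\E_{\tau_l}Q(\zeta,\Sigma_l)=0,\qquad\E_{\tau_l}Q(\zeta,\Sigma_l)^2\ge c,\qquad\E_{\tau_l}Q(\zeta,\Sigma_l)^4\le C .
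\end{equation}

\smallskip
\noindent\emph{Step 2: a discrete Tanaka inequality.} Fix an integer $K$ and $\delta\in(0,1/2)$ with $\delta\|\zeta_0\|\le\delta_0$. Let $J\le\delta N+1$ be the first index $l$ at which one of the following occurs:
\begin{itemize}
\item $\tau_l\ge(1+\delta)N$;
\item $\|S_{\tau_l}/\sqrt N-\zeta_0\|>\delta_0$;
\item $K_{\tau_l}+\E_{\tau_l}\Xi>K$;
\item there is a $K$-hit in $[N,\tau_l]$.
\end{itemize}
Put $T_l=Q(S_{\tau_l})/\sqrt N$. Then
\[
T_{l+1}=T_l+\mu_l+Q(\Sigma_l)/\sqrt N,\qquad\mu_l=2Q(S_{\tau_l}/\sqrt N,\Sigma_l),
\]
and \eqref{mom} applies to $\mu_l$ on $\{l<J\}$.

We use a test function of Lamperti's type \cite{Lam}, namely $\Psi(x)=|x|+\sqrt{1+|x|}$. It is Lipschitz, and for $|x|\ge1$,
\[
\Psi(x+\mu)-\Psi(x)-\Psi'(x)\mu\le-c|x|^{-3/2}\mu^2\,\mathbf 1_{|\mu|\le|x|/2}+3|\mu|\,\mathbf 1_{|\mu|>|x|/2}.
\]
For $\mu=\mu_l$, the conditional mean of the right side is at most $-c|x|^{-3/2}+C|x|^{-3}$. This is negative for $|x|$ larger than some $x_0$. Hence, on $\{l<J\}$,
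\begin{equation}\label{drift}
\E_{\tau_l}\Psi(T_{l+1})-\Psi(T_l)\le C\,\mathbf 1_{|T_l|\le x_0}+CN^{-1/2}.
\end{equation}

Let $\Omega_N=\{\P_N(\Omega_0)>1/2\}$. By L\'evy's zero-one law, $\P(\Omega_N\triangle\Omega_0)\to0$. Define
\[
A_N=\Omega_N\cap\big\{\|S_{\tau_0}/\sqrt N-\zeta_0\|<\delta\big\},\qquad\mathcal V_N=\#\{l<J:\ |T_l|\le x_0\}.
\]
The event $A_N$ belongs to $\mathcal F_{\tau_0}$. On it, $|T_0|\le C\delta\sqrt N$, because $Q(\zeta_0)=0$. Summing \eqref{drift} yields
\begin{equation}\label{tan}
\E[|T_J|;A_N]\le C\delta\sqrt N\,\P(A_N)+C\,\E[\mathcal V_N;A_N]+C,
\end{equation}
where $C$ does not depend on $\delta$, $K$ or $N$.

\smallskip
\noindent\emph{Step 3: each visit near zero gives a chance of a hit.} We claim that there are $j=j(K)$ and $c_K>0$ such that, for large $N$,
\begin{equation}\label{chance}
\P_{\tau_l}(\tau_l+j\text{ is a $K$-hit})\ge c_KN^{-1/2}\qquad\text{on }\{l<J,\ |T_l|\le x_0\}.
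\end{equation}
Write $t=\tau_l$ and $n=t+j$. Condition on $\mathcal F_t$, and regard $G_n$ as a function of $x=(\xi_{t+1},\ldots,\xi_n)$ on the cube $[-y-1,y+1]^j$. The constants $j$ and $y$ are chosen below. We have
\[
\sqrt nG_n=\sqrt tG_t+\sum_{i=1}^j(\widehat\gamma_{t+i}-R).
\]
By B2(c), \eqref{init} and $l<J$, uniformly on the cube,
\[
K_n\le K+o(1),\qquad\|Z_n-\zeta_0\|\le\delta_0+\delta\|\zeta_0\|+o(1).
\]
So $G_n$ is $K$-admissible for large $N$. By Lemma \ref{det} and B2(c), the function $h(x)=n\Delta_n(G_n)/\sqrt N$ is Lipschitz on the cube, with a constant independent of $N$.

On the event that $x\in[-y,y]^j$ and $\Xi\le4K/c_1$, the increment $S_n-S_t$ is bounded independently of $N$. On this event, Lemma \ref{det} and \eqref{init} give $h(x)=Q(S_n)/\sqrt N+O_K(1)$. Expanding $Q(S_n)$ around $S_t$, we obtain
\[
\big|h(x)-2Q(S_t/\sqrt N,S_n-S_t)\big|\le C'_K\qquad\text{for }N\ge N_0(K,j,y),
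\]
where $C'_K$ does not depend on $j$ or $y$.

Choose $j\ge j_0$ with $2c_1\sqrt j\ge C_K'+2$, and then $y$ with $\P(\max_{1\le i\le j}|\xi_i|>y)\le c_1/4$. Markov's inequality gives $\P_t(\Xi>4K/c_1)\le c_1/4$. By \eqref{PZ}, there are therefore points $x_\pm\in[-y,y]^j$ with $h(x_+)\ge2$ and $h(x_-)\le-2$.

Translate the segment $[x_-,x_+]$ orthogonally by a vector whose length is at most a small constant. On each such segment, $h$ takes every value in $[-1,1]$. Since $h$ is Lipschitz, the segment meets $\{0<h<N^{-1/2}\}$ in a set of length at least $cN^{-1/2}$. By Fubini's theorem, $\{0<h<N^{-1/2}\}$ has volume at least $cN^{-1/2}$. On this set $0<\Delta_n(G_n)<1/n$. The density of $x$ is bounded below on the cube, so \eqref{chance} follows.

If $l<J$, there is no $K$-hit in $[N,\tau_l]$. Hence at most $j$ indices $l<J$ are such that $\tau_l+j$ is a $K$-hit. Summing \eqref{chance},
\[
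c_KN^{-1/2}\,\E[\mathcal V_N;A_N]\le j\,\P\big(\Omega_N\cap\{\text{there is a $K$-hit}\ge N\}\big).
\]
The right side tends to zero by the definition of $\Omega_0$. Thus $\E[\mathcal V_N;A_N]=o(\sqrt N)$.

\smallskip
\noindent\emph{Step 4: the contradiction.} The probability $p_\delta=\P(\|\B_1-\zeta_0\|<\delta)$ is positive, since $\zeta_0$ is in the support of $Z$. Take $\delta$ outside the countable set of atoms of $\|\B_1-\zeta_0\|$. Lemma \ref{emp}(ii), applied conditionally on $\Omega_0$, gives $\P(A_N)\to\P(\Omega_0)p_\delta$. By \eqref{tan},
\begin{equation}\label{up}
\limsup_NN^{-1/2}\E[|T_J|;A_N]\le C\delta\,\P(\Omega_0)\,p_\delta .
\end{equation}
By Lemma \ref{emp}(i) and Doob's maximal inequality,
\[
\varepsilon_K:=\limsup_N\P\Big(\max_{N\le t\le3N}(K_t+\E_t\Xi)>K\Big)\longrightarrow0\qquad(K\to\infty).
\]
Suppose that $A_N$ occurs and that $\|S_t/\sqrt N-\zeta_0\|<\delta_0$ for all $t\in[N,(1+2\delta)N]$. Outside an event of probability at most $\varepsilon_K+o(1)$, the index $J$ is then determined by the first stopping rule, and $\tau_J/N=1+\delta+o_P(1)$. As $Q$ is bounded on the ball, the portmanteau theorem gives
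\[
\liminf_NN^{-1/2}\E[|T_J|;A_N]\ge\P(\Omega_0)\,q_\delta-C\varepsilon_K,
\]
where
\[
q_\delta=\E\Big[|Q(\B_{1+\delta})|;\ \|\B_1-\zeta_0\|<\delta,\ \sup_{1\le x\le1+2\delta}\|\B_x-\zeta_0\|<\delta_0\Big].
\]
Comparing with \eqref{up} and letting $K\to\infty$, we find $q_\delta\le C\delta p_\delta$.

Now condition on $\|\B_1-\zeta_0\|<\delta$ and let $\delta\to0$. By independence of the increments and Brownian scaling, the condition on the supremum has probability tending to one, and $\delta^{-1/2}Q(\B_{1+\delta})$ converges in law to $2Q(\zeta_0,Z)$. This limit is nondegenerate. So $q_\delta\ge c\sqrt\delta\,p_\delta$ for small $\delta$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rec}]
Take $K$ as in Lemma \ref{hits}, and let $n\to\infty$ along the $K$-hits. Eventually $\widehat\theta_m\in U$, so it is the minimizer described in Lemma \ref{det}. At this point, the Hessian of $\Lambda_{n,G_n}$ has a positive definite block of size $d-1$ and a positive determinant. It is therefore positive definite. By \eqref{scal}, so is $\widehat F_n(m)$, and
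\[
\det\widehat F_n(m)=c_0\Delta_n(G_n)/n<c_0n^{-2}.
\]
Lemma \ref{det} also gives $\Gamma_n(\widehat\theta_m)-\Gamma_n(\theta^*)=\Pi_{Z_n}(0)+o(1)$.

By B1 and B3(b), $\widehat\theta_{m^*}\to(0,v^*)$. Since $\Gamma_n(\widehat\theta_{m^*})\le\Gamma_n(\theta^*)$, the bounds \eqref{coer} and \eqref{approx} give $\Gamma_n(\widehat\theta_{m^*})-\Gamma_n(\theta^*)\ge\Pi_{Z_n}(v^*)-o(1)$. By \eqref{ball},
\[
\Gamma_n(\widehat\theta_{m^*})-\Gamma_n(\widehat\theta_m)\ge L|v^*|/2-o(1).
\]
The constant $c_0$ does not depend on $L$. Applying the argument to every integer $L$ proves the theorem.
\end{proof}

\subsection{Proofs of Section \ref{sel}}
In the ARMA setting, \eqref{armascore} allows us to write
\begin{equation}\label{lim}
\Lambda_Z(w,v)=\tfrac12w_0^2+w_0\eta_0+\|g\|_2^2-2\langle\eta,g\rangle,\qquad g=\frac P{D_0D}.
\end{equation}
Here $\eta=(\eta_j)_{j\ge1}$ is i.i.d.\ standard Gaussian, and $\eta_0$ is an independent centered Gaussian variable with variance $\E\xi_0^4-1$. The minimum of $\Lambda_Z$ may be attained on any face of $V$, and we need the full Hessian to be invertible there.

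\begin{lemma}\label{nondeg}
Almost surely, $\nabla^2\Lambda_Z$ is invertible at every minimizer of $\Lambda_Z$ on $\R^{d-k}\times V$.
\end{lemma}
\begin{proof}
The case $k=0$ is clear, so let $k\ge1$. The variable $w_0$ separates and can be ignored.

We first show that $(P,D)\mapsto g$ is an immersion at every minimizer. Otherwise, $\dot PD=P\dot D$ for some tangent vector with $\dot D\ne0$. Write $P/D=P_1/D_1$ in lowest terms, with $D_1(0)=1$, and with $D_1=1$ if $P=0$. Then $\dot D=D_1T$ and $\dot P=P_1T$ for a nonzero polynomial $T$ with $T(0)=0$. So $\deg D_1<k$ and $\deg P_1<\nu$.

It follows that $((1-\lambda z)P_1,(1-\lambda z)D_1)$ is a minimizer for every $\lambda\in[-\rho,\rho]$. The normal equations in $P$ give
\[
\Big\langle\eta-g,\frac z{D_0D_1(1-\lambda z)}\Big\rangle=0\qquad(|\lambda|\le\rho).
\]
We may expand in $\lambda$, since $\eta_j=O(j)$ a.s. Thus $\eta-g$ annihilates every $z^j/(D_0D_1)$ with $j\ge1$, and so every $z^j$ with $j\ge1$. This means $\eta=g$. But the coefficients of $g$ tend to zero, and almost surely those of $\eta$ do not.

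We now use a variant of Bulinskaya's lemma (see \cite[Chapter 6]{AW}). The set $V$ is semialgebraic, hence a finite union of smooth manifolds \cite[Chapter 9]{BCR}. So the immersion points of $\R^\nu\times V$ are covered by countably many compact pieces of charts of manifolds contained in $\R^\nu\times V$. Fix such a piece, of dimension $j$, and let $Y(x)$ be the gradient of $\Lambda_Z$ along the manifold. It vanishes at a minimizer. By the immersion property, it is a nondegenerate Gaussian vector, with a density bounded uniformly in $x$.

Both $Y(x)$ and the full Hessian at $x$ are affine functions of the projection of $\eta$ on the span of the first and second derivatives of $g$ at $x$. Given $Y(x)=0$, this projection is a nondegenerate Gaussian vector on an affine subspace, which contains the projection of $g(x)$. At that value, the Hessian is twice the Gram matrix of the first derivatives, and is invertible. The determinant is thus a nonzero polynomial on the subspace, so
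\[
\P\big(\det\nabla^2\Lambda_Z(x)=0\mid Y(x)=0\big)=0 .
\]
The conditional law of the Hessian given $Y(x)=y$ is continuous in $(x,y)$. By compactness,
\[
\sup_x\P\big(|Y(x)|\le\varepsilon,\ |\det\nabla^2\Lambda_Z(x)|\le\varepsilon\big)=o(\varepsilon^j)\qquad(\varepsilon\to0).
\]
Take an $\varepsilon$-net of the piece with $O(\varepsilon^{-j})$ points. On the event that $Y$ and the determinant are $K$-Lipschitz, a common zero makes both at most $K\varepsilon$ at some point of the net. The probability of this is $o(1)$. Let $\varepsilon\to0$ and then $K\to\infty$. We conclude that there is almost surely no common zero.
\end{proof}

For the ARMA proofs below, take the norm in $K_n$ over a finite union of boxes containing $U$ and $\Theta_m$, and take the maximum over the models considered. By Section \ref{exam}, all of Lemma \ref{emp}(i) applies. For $m\supset m^*$, the bound \eqref{coer} then extends to the whole of $\Theta_m$, because $|u|$ and $\ell$ are bounded away from zero on $\Theta_m\setminus U$. Consequently
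\begin{equation}\label{glob}
|\widehat w|\le CK_n,\qquad0\le\Gamma_n(\theta^*)-\Gamma_n(\widehat\theta_m)\le CK_n^2,\qquad n\,\ell(\widehat\theta_m)\le CK_n^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{weak}]
By Lemma \ref{emp}, \eqref{init} and \eqref{glob}, the sequence $(Z_n,\widehat w,\widehat v)$ is tight. Let $(Z,w,v)$ be a subsequential limit in law. The polynomials $D$ with no zero in $|z|\le1/\rho$ are dense in $V$ and give interior points of $\Theta_m$. For such a $v'$ and any $w'$, the point $(w'/\sqrt n,v')$ is eventually feasible. By \eqref{approx}, $(w,v)$ therefore minimizes $\Lambda_Z$ on $\R^{d-k}\times V$.

Along the subsequence, $\nabla^2\Lambda_{n,G_n}(\widehat w,\widehat v)$ converges in law to $\nabla^2\Lambda_Z(w,v)$, which is invertible by Lemma \ref{nondeg}. Hence
\begin{equation}\label{tight}
\nabla^2\Lambda_{n,G_n}(\widehat w,\widehat v)\ \text{ and its inverse are }O_P(1).
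\end{equation}
The first assertion follows from \eqref{scal}. With \eqref{glob}, it gives
\[
KC'(m)=\Gamma_n(\theta^*)+(|m|-k)\log n+O_P(1).
\]
Since $|m|-k-|m^*|=\max(p-p^*,q-q^*)$, we obtain \eqref{half}.

Finally, the integral in \eqref{evid} is within constant factors of
\[
e^{-\Gamma_n(\theta^*)/2}\,n^{-(d-k)/2}\int e^{-\Lambda_{n,G_n}(w,v)/2}\,dw\,dv,
\]
where the last integral is over the rescaled parameter set. By \eqref{coer}, that integral is at most $Ce^{CK_n^2}$. Restricting it to $|w|\le1$ and to a small ball of interior points $v$ shows that it is at least $ce^{-CK_n}$. This proves \eqref{evid}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The first assertion follows from \eqref{half}. Now let $n$ be large and suppose that $K_n\le c\sqrt n$, with $c$ small. For each model, $\widehat\theta_m$ is then close to a minimizer of $R$ on $\Theta_m$, and $\widehat F_n(m)$ is close to the Hessian of $R$ there. So the log-determinants of $m^*$ and of the misspecified models are bounded. The contrast of a misspecified model exceeds that of $m^*$ by a positive multiple of $n$. Therefore
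\begin{equation}\label{under}
\P(\widehat m\text{ is misspecified})\le\P(K_n>c\sqrt n)=O(n^{-4}),
\end{equation}
and weak consistency follows.

By \eqref{glob}, \eqref{under} and the Cauchy--Schwarz inequality,
\[
n\,\E\,\ell(\widehat\theta_{\widehat m})\le n\,\E\,\ell(\widehat\theta_{m^*})+C\,\P(\widehat m\ne m^*)^{1/2}+O(n^{-3}).
\]
For $m\supset m^*$, the variable $n\,\ell(\widehat\theta_m)=\frac12\widehat w^\top I(\widehat v)\widehat w+o_P(1)$ converges in law to $-\min\Lambda_Z$. By \eqref{glob}, its mean converges too. In \eqref{lim}, every $g$ available for $m^*$ is available for $m$, with $D=1$. So the limiting mean is smallest for $m^*$. Misspecified models have losses bounded away from zero, and efficiency follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{strong}]
Assumptions B1--B3 were checked in Section \ref{exam}, and $|m|-|m^*|=2$ in both settings. By Lemma \ref{emp}(i), $\widehat F_n(m^*)$ converges almost surely to the restriction of $\nabla^2R(\theta^*)$ to the directions of $m^*$. The kernel of $\nabla^2R(\theta^*)$ is the direction of the ridge, so this restriction is positive definite by B3(b). At the large times satisfying \eqref{bad},
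\[
KC'(m)-KC'(m^*)\le-L+2\log n+\log(c_0n^{-2})+C\le-L+C',
\]
where $C'$ does not depend on $L$. Both Hessians are positive definite at those times.
\end{proof}

\begin{proof}[Proof of Theorem \ref{floor}]
Let $m\supset m^*$. Almost surely, $\widehat\theta_m$ approaches the ridge and $\widehat F_n(m)-\nabla^2R(\widehat\theta_m)\to0$. On the ridge, $\nabla^2R$ is positive semidefinite of rank $|m|-k$. So eventually $|m|-k$ eigenvalues of $\widehat F_n(m)$ lie in a fixed interval $[c,C]$.

\smallskip
1. Each of the other $k$ eigenvalues contributes at least $-\beta\log n$. By \eqref{glob} and Lemma \ref{emp}(i),
\[
KC_\beta(m)-KC_\beta(m^*)\ge(|m|-|m^*|-\beta k)\log n-O(\sqrt{\log n})\qquad a.s.
\]
For $m\ne m^*$, we have $|m|-|m^*|\ge\max(2k,1)$. So the right side tends to infinity when $\beta<2$. For a misspecified model, the eigenvalue term is at least $-\beta|m|\log n$, so \eqref{under} holds without any invertibility condition. The Borel--Cantelli lemma gives strong consistency. Efficiency follows as in Corollary \ref{cor}.

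\smallskip
2. Let $m=(p^*+1,q^*+1)$. At the large times satisfying \eqref{bad}, the remaining eigenvalue lies in $(0,Cn^{-2})$. Since $n^{-\beta}\le n^{-2}$, we get $KC_\beta(m)-KC_\beta(m^*)\le-L+C$, with $C$ independent of $L$. It remains to take $L>C$.

\smallskip
3. By \eqref{scal} and \eqref{tight}, $\|\widehat F_n(m)^{-1}\|=O_P(n)$. For $\beta>1$, all the eigenvalues thus exceed $n^{-\beta}$ in absolute value, with probability tending to one.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AC} Andrews, D.W.K. and Cheng, X. (2012). Estimation and inference with weak, semi-strong, and strong identification. \emph{Econometrica} 80, 2153--2211.
\bibitem{AW} Aza\"is, J.-M. and Wschebor, M. (2009). \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley.
\bibitem{BKK} Bardet, J.-M., Kare, K. and Kengne, W. (2021). Efficient and consistent data-driven model selection for time series. arXiv:2110.09785.
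\bibitem{BHK} Berkes, I., Horv\'ath, L. and Kokoszka, P. (2003). GARCH processes: structure and estimation. \emph{Bernoulli} 9, 201--227.
\bibitem{BCR} Bochnak, J., Coste, M. and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.
\bibitem{Bog} Bogachev, V.I. (1998). \emph{Gaussian Measures}. American Mathematical Society.
\bibitem{DG} Dacunha-Castelle, D. and Gassiat, E. (1999). Testing the order of a model using locally conic parametrization: population mixtures and stationary ARMA processes. \emph{Ann. Statist.} 27, 1178--1209.
\bibitem{DP} Drton, M. and Plummer, M. (2017). A Bayesian information criterion for singular models. \emph{J. R. Stat. Soc. B} 79, 323--380.
\bibitem{FZ} Francq, C. and Zako\"ian, J.-M. (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. \emph{Bernoulli} 10, 605--637.
\bibitem{HH} Hall, P. and Heyde, C.C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
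\bibitem{Han} Hannan, E.J. (1980). The estimation of the order of an ARMA process. \emph{Ann. Statist.} 8, 1071--1081.
\bibitem{Kas} Kashyap, R.L. (1982). Optimal choice of AR and MA parts in autoregressive moving average models. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 4, 99--104.
\bibitem{K1} Kengne, W. (2020). Strong consistent model selection for general causal time series. arXiv:2008.08778.
\bibitem{K2} Kengne, W. (2022). Some asymptotic results for time series model selection. arXiv:2201.13273.
\bibitem{Lam} Lamperti, J. (1960). Criteria for the recurrence or transience of stochastic process I. \emph{J. Math. Anal. Appl.} 1, 314--330.
\bibitem{Mac} MacKay, D.J.C. (1992). Bayesian interpolation. \emph{Neural Comput.} 4, 415--447.
\bibitem{Men} Mendes, E.F. (2026). Consistent order selection under non-identifiability and dependence. arXiv:2609.23220.
\bibitem{Pos} Poskitt, D.S. (1986). A Bayes procedure for the identification of univariate time series models. \emph{Ann. Statist.} 14, 502--516.
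\bibitem{Ram} Ramirez, D.J., Melchor Hernandez, A., Ramirez, I.C. and Pericchi, L.R. (2026). A modified Bayesian criterion for model selection in mixed and hierarchical frameworks. arXiv:2601.01190.
\bibitem{Rao} Rao, K. (2026). Evidence slopes and effective dimension in singular linear models. arXiv:2601.01238.
\bibitem{Ver} Veres, S. (1987). Asymptotic distributions of likelihood ratios for overparametrized ARMA processes. \emph{J. Time Ser. Anal.} 8, 345--357.
\bibitem{Wat} Watanabe, S. (2009). \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press.
\bibitem{Quad} Inconsistent likelihood maximization by adaptive quadrature at vanishing curvature (2026). arXiv:2612.37282.
\end{thebibliography}
\end{document}
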